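# On Generalized Maximal Leakage and Leakage Capacity in Quantitative Information Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Zarrabian and Sadeghi, which equates generalized maximal leakage with the generalized multiplicative capacity of the same gain function. The theorem cannot be proved at full strength, because it is false: a channel with four inputs refutes it, even with ordinary averaging and a single alphabet. We give short proofs of corrected forms. If the guessed variable inherits its gain from the secret, the equality holds for all means and gains, by one exchange of sums. For an arbitrary fixed gain, under the original hypotheses, maximal leakage is the largest capacity obtained by selecting rows of the channel, with repetition allowed. This takes one application of Jensen's inequality. Finally, for the gain behind $\alpha$-leakage and every $\alpha\in(0,\infty]$, the original equality holds on all channels exactly when the two means agree.

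## I. Introduction

Quantitative information flow (QIF) compares what an adversary can gain from a secret $X$ before and after seeing the output $Y$ of a channel $C$ [2], [3]. The adversary's goal is described by a gain function $g$, and the largest leakage over all priors is the capacity. Maximal leakage [4] and its tunable variants [5], [6] instead let the adversary target any variable $U$ for which $U-X-Y$ is a Markov chain.

Zarrabian and Sadeghi [1] connect these models by replacing the two averages in $g$-leakage with Kolmogorov–Nagumo means generated by functions $f$ and $h$. Their central result [1, Thm. 3] asserts that, for fixed $f,h$ and the same gain $g$ on both sides,

$$
\sup_{U-X-Y}\mathcal L_{h,f,g}(U\to Y)=\sup_{\pi}\mathcal L_{h,f,g}(\pi,C). \tag{1}
$$

Such generalized leakages have since been studied in connection with $\alpha$-mutual information and conditional entropy [12], [13]. We know of no other proof of (1) and no earlier counterexample.

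### A. Motivation for This Paper

The argument in [1, App. A] combines an auxiliary lemma with two long chains of bounds. Any simplification must first settle what it means for gains on $U$ and on $X$ to be the same. The truth of (1) depends on the answer.

The closest earlier work concerns Dalenius leakage, that is, leakage about a correlated secret. For ordinary averages, absorbing the correlation into the gain is a known technique [7], [8], also used for pointwise leakage in [9]. Our Theorem 1 carries it over to $f$-means. Theorem 2 combines the convexity of posterior vulnerability in the channel [10, Thm. 2] with the representation of a channel as a random function [11, App. B].

For $\alpha$-leakage, the equality is known from Liao *et al.* [5]. Their upper bound uses the equality of the Arimoto and Sibson capacities and data processing for Sibson information. Our proof needs neither result.

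### B. Contributions and Organization of Results

1. Section III refutes (1) and locates the error in its proof.
2. Section IV-A proves (1) for inherited gains, with arbitrary $f,h,g$. It also proves the version in which both sides are maximized over gains.
3. Section IV-B gives the correct right-hand side of (1) for every fixed gain, under the hypotheses of [1].
4. Section V determines when (1) holds for the $\alpha$-based measures.

## II. Background

The alphabets of $U$, $X$ and $Y$ are finite, and $\mathbb D\mathcal X$ is the set of distributions on $\mathcal X$. A prior $\pi$ and a channel $C$ determine output probabilities $p(y)$ and posteriors $\delta^y$. Outputs of probability zero are omitted.

### A. Generalized Vulnerability and Leakage

**Definition 1** ([1]). Let $f,h$ be continuous, strictly monotonic functions on intervals, and let $g$ map $\mathcal W\times\mathcal X$ into the domain of $f$. The prior and posterior vulnerabilities are

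$$
V_{f,g}(\pi)=\sup_{w\in\mathcal W}f^{-1}\Big(\sum_x\pi_xf(g(w,x))\Big),\qquad
\widehat V_{h,f,g}[\pi,C]=h^{-1}\Big(\sum_yp(y)\,h(V_{f,g}(\delta^y))\Big).
$$

The multiplicative leakage and capacity are

$$
\mathcal L_{h,f,g}(\pi,C)=\log\frac{\widehat V_{h,f,g}[\pi,C]}{V_{f,g}(\pi)},\qquad
\mathcal L_{h,f,g}(\forall,C)=\sup_\pi\mathcal L_{h,f,g}(\pi,C).
$$

For these expressions to make sense, vulnerabilities are taken to be finite, non-negative and in the domain of $h$. Leakage is considered only where its denominator is positive. We drop subscripts when they are clear.

**Definition 2.** The pair $(h,f)$ is *admissible* if $f^{-1}$ is convex and one of the following holds: $h=f$; $h$ is convex and increasing; or $h$ is concave and decreasing. These are the hypotheses of [1, Defs. 9, 10].

### B. Generalized Maximal Leakage

For a gain on $\mathcal W\times\mathcal U$, write $\mathcal L(U\to Y)=\mathcal L(p_U,p_{Y|U})$. The left-hand side of (1) is the *generalized maximal leakage*. As in [1, App. A], its supremum covers both $\pi$ and $p_{U|X}$.

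There are three natural readings of "the same gain".

- **Inherited gain:** $U=(X,S)$ for an arbitrary finite $S$, and $g(w,(x,s))=g(w,x)$. This identification is made inside the proof in [1].
- **Identical gain:** $\mathcal U=\mathcal X$, and one function $g$ is used on both sides.
- **Common formula:** $\mathcal U$ varies, and one rule defines $g$ on every alphabet. The applications in [1] use this reading.

## III. A Critical Review of the Claimed Equality

**Proposition 1.** *Equality (1) fails for an identical gain, and for a common formula, even when $f(t)=h(t)=t$.*

*Proof.* Let $\mathcal X=\mathcal U=\{1,2,3,4\}$. Give the adversary two tries: $w$ ranges over two-element subsets, and $g(w,x)=\mathbf 1\{x\in w\}$. Then $V(\pi)$ is the sum of the two largest masses of $\pi$. Take

$$
C=\begin{pmatrix}1&0\\0&1\\1/2&1/2\\1/2&1/2\end{pmatrix}.
$$

Fix a guess for each output, and let $c_x\in[0,1]$ be the success probability given $X=x$. Any two entries of a column sum to at most $3/2$, so $\sum_xc_x\le3$. Hence $\sum_x\pi_xc_x$ is at most the sum of the three largest masses, which is at most $\frac32V(\pi)$. Thus $\mathcal L(\forall,C)\le\log\frac32$.

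Now let $U$ be uniform, with $X=1$ if $U\le2$ and $X=2$ otherwise. Two tries find $U$ with probability $1/2$ before $Y$ is seen, and with certainty afterwards. Therefore $\mathcal L(U\to Y)=\log2$. ∎

By continuity, the gap persists when the law of $(U,X)$ is perturbed slightly to have full support.

**Remark 1.** The error lies in [1, Lemma 2]. It gives the same value to the infimum and the supremum of $\mathbb E f(g(w,U))$ over $p_{U|X}$. These are in fact $\min_uf(g(w,u))$ and $\max_uf(g(w,u))$, which equal $0$ and $1$ above. Restricting to $U=(X,S)$ makes them agree only if $g(w,(x,s))$ does not depend on $s$ wherever $\pi_x>0$. That is the inherited case.

## IV. From Maximal Leakage to Capacity

We can eliminate $U$ by changing either the gain or the channel.

### A. Moving $U$ into the Gain

Write $K_{x,u}=p(u|x)$. For a gain $g$ on $\mathcal W\times\mathcal U$, define a gain on $\mathcal W\times\mathcal X$ by

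$$
g^K(w,x)=f^{-1}\Big(\sum_uK_{x,u}f(g(w,u))\Big).
$$

**Theorem 1.** *For all $f,h,g,\pi,K$ and $C$, with no admissibility assumption,*

$$
\mathcal L_{h,f,g}(U\to Y)=\mathcal L_{h,f,g^K}(\pi,C). \tag{2}
$$

*Consequently, (1) holds for inherited gains. It also holds when both sides are maximized over all gains. Both statements remain true with $\pi$ fixed.*

*Proof.* For every $q\in\mathbb D\mathcal X$ and every $w$, exchanging sums gives

$$
\sum_u(qK)_u\,f(g(w,u))=\sum_xq_x\,f(g^K(w,x)).
$$

Hence $V_{f,g}(qK)=V_{f,g^K}(q)$. We have $p_U=\pi K$, and the Markov property gives $p_{U|y}=\delta^yK$. This proves (2).

For an inherited gain, $g^K(w,x)=g(w,x)$ for every $S$, which gives the first consequence. For the second, (2) turns each pair $(U,g)$ into a gain on $X$, and $U=X$ produces every gain on $X$. ∎

### B. Moving $U$ into the Channel

For a map $\varphi:\mathcal U\to\mathcal X$, define the channel $C^\varphi_{u,y}=C_{\varphi(u),y}$. We call it a *row selection* of $C$.

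**Theorem 2.** *Let $(h,f)$ be admissible, and let $g$ be any gain on $\mathcal W\times\mathcal U$. With $U$ taking values in $\mathcal U$,*

$$
\sup_{U-X-Y}\mathcal L_{h,f,g}(U\to Y)=\max_{\varphi:\mathcal U\to\mathcal X}\mathcal L_{h,f,g}(\forall,C^\varphi). \tag{3}
$$

*Proof.* Giving $U$ an arbitrary law and setting $X=\varphi(U)$ proves "$\ge$".

For "$\le$", negate $h$ if necessary to make it increasing. This does not change its mean. The function $F=h\circ V$ is then convex. Indeed, if $h=\pm f$, then $F(q)=\sup_w\sum_uq_uh(g(w,u))$ is a supremum of linear functions. Otherwise $h$ is convex and increasing, and $V$ is convex because $f^{-1}$ is.

Fix a chain $U-X-Y$. Independently of $U$, draw a random map $\Phi:\mathcal U\to\mathcal X$ by sampling each $\Phi(u)$ from $p_{X|u}$, arbitrarily if $p(u)=0$. Then $(U,\Phi(U))$ has the law of $(U,X)$, so we may generate $Y$ by passing $\Phi(U)$ through $C$. Given $\Phi=\varphi$, the law of $U$ is still $p_U$, and the channel from $U$ to $Y$ is $C^\varphi$.

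Since $p_{U|Y}=\mathbb E[p_{U|Y,\Phi}\mid Y]$, Jensen's inequality gives

$$
h\big(\widehat V[p_U,p_{Y|U}]\big)=\mathbb EF(p_{U|Y})\le\mathbb EF(p_{U|Y,\Phi})=\mathbb E\,h\big(\widehat V[p_U,C^\Phi]\big).
$$

Thus $\widehat V[p_U,p_{Y|U}]\le\widehat V[p_U,C^\varphi]$ for some $\varphi$. Divide by $V(p_U)$ and take logarithms. ∎

For a common formula, take the supremum of (3) over finite alphabets $\mathcal U$. The right-hand side of (1) is the single term $\varphi=\mathrm{id}$, so we obtain an exact criterion.

**Corollary 1.** *Let $(h,f)$ be admissible. For an identical gain or a common formula, (1) holds if and only if no row selection of $C$ on a permitted alphabet $\mathcal U$ has larger capacity than $C$.*

## V. Consequences for $\alpha$-based Leakage Measures

In this section, $w$ ranges over the full-support distributions on the alphabet in use, and $g(w,u)=w_u$. Allowing zero entries would not change the suprema. For $\alpha\in(0,\infty]$, put $r=1-1/\alpha$. Let $f_\alpha(t)=t^r$ for $\alpha\ne1$, and $f_1=\log$. Each $f_\alpha^{-1}$ is convex.

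For $\alpha>1$, Hölder's inequality gives $\sum_uq_uw_u^r\le\|q\|_\alpha$. For $\alpha<1$ the inequality is reversed, and $r<0$. Equality is approached as $w$ tends to the normalization of $(q_u^\alpha)_u$, or to a point mass at a mode of $q$ if $\alpha=\infty$. With Gibbs' inequality for $\alpha=1$, we recover the known formulas [5], [14]

$$
V(q)=\|q\|_\alpha^{1/r}\quad(\alpha\ne1),\qquad V(q)=e^{-H(q)}\quad(\alpha=1). \tag{4}
$$

On $n$ symbols, $1/n\le V(q)\le1$. The bounds are attained by the uniform distribution and by point masses, respectively.

**Theorem 3.** *Let $\alpha\in(0,\infty]$, and let $(h,f_\alpha)$ be admissible. For the common formula $g(w,u)=w_u$, equality (1) holds on every channel if and only if $h=af_\alpha+b$ on $(0,1]$ for some constants $a\neq0$ and $b$.*

*Proof.* **Sufficiency.** Affine changes do not affect a mean, so take $h=f_\alpha$. By Corollary 1, it suffices to match each $\mathcal L(q,C^\varphi)$ with some $\mathcal L(\pi,C)$. For $\alpha\ne1$, let

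$$
\rho_x=\big\|(q_u)_{u\in\varphi^{-1}(x)}\big\|_\alpha,\qquad \pi=\rho/\|\rho\|_1,
$$

where an empty vector has norm zero. Using (4) and grouping coordinates by $\varphi(u)$,

$$
e^{r\mathcal L(q,C^\varphi)}
=\frac{\sum_y\|(q_uC_{\varphi(u),y})_u\|_\alpha}{\|q\|_\alpha}
=\frac{\sum_y\|(\rho_xC_{x,y})_x\|_\alpha}{\|\rho\|_\alpha}
=e^{r\mathcal L(\pi,C)}.
$$

For $\alpha=1$, leakage is mutual information, and $I(U;Y)=I(X;Y)$ when $X=\varphi(U)$.

**Necessity.** Suppose that $h$ is not of the stated form. By admissibility, after negation if needed, it is convex and increasing. Let $C$ be the identity channel on $\{0,1\}$. Its posterior vulnerability is $1$, so its capacity is $\log2$.

For $n\ge2$, let $X=0$ with probability $\theta=1/(1+n^r)$. Set $U=0$ when $X=0$, and let $U$ be uniform on $\{1,\dots,n\}$ otherwise. The two posteriors of $U$ have vulnerabilities $1$ and $1/n$. Write

$$
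M_k=k^{-1}\big(\theta k(1)+(1-\theta)k(1/n)\big),
$$

so that the posterior vulnerability of $U$ is $M_h$.

For $\alpha\ne1$, the identity $(1-\theta)n^{-r}=\theta$ gives $M_{f_\alpha}=(2\theta)^{1/r}$ and $V(p_U)=(2^{1/\alpha}\theta)^{1/r}$. For $\alpha=1$, these quantities are $1/\sqrt n$ and $1/(2\sqrt n)$. In both cases, convexity of $h$ and of $f_\alpha^{-1}$ yields

$$
M_h\ge M_{\mathrm{id}}\ge M_{f_\alpha}=2V(p_U).
$$

If $\alpha<\infty$, the second inequality is strict, because $f_\alpha^{-1}$ is strictly convex. If $\alpha=\infty$, choose $n$ so that $h$ is not affine on $[1/n,1]$. Then $h$ lies strictly below its chord inside that interval, so the first inequality is strict. Either way, $\mathcal L(U\to Y)>\log2$. ∎

For $1<\alpha<\infty$, the normalization of $(\rho_x^\alpha)_x$ is the tilted distribution in the proof of [6, Thm. 1]. Reducing to row selections first makes the remaining step an identity, valid on both sides of $\alpha=1$.

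**Remark 2 (Maximal $(\alpha,\beta)$-leakage).** Let $1<\alpha,\beta<\infty$ and $h(t)=t^{r\beta}$. Power means increase strictly with their order, so $M_h>M_{f_\alpha}$ above. Thus (1) fails for every such pair, contrary to its use in [1, Prop. 3].

Moreover, every capacity in this section is at most $\log|\mathcal X|$. It therefore cannot in general equal local differential privacy or its Rényi version, as claimed in [1, Remark 7], since both are unbounded on binary channels.

The results of [6] are unaffected, and a QIF interpretation remains available. The proof of Theorem 2 needs only that $h$ is increasing and $h\circ V$ is convex. Here $h\circ V=\|\cdot\|_\alpha^\beta$, so maximal $(\alpha,\beta)$-leakage equals $\sup_{\mathcal U,\varphi}\mathcal L(\forall,C^\varphi)$.

**Remark 3 (Order zero).** Theorem 3 does not extend to $\alpha=0$. For $h=f_\alpha$, the limit of the leakage as $\alpha\to0$ is

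$$
\log\frac{|\operatorname{supp}\pi|}{\max_y|\operatorname{supp}\delta^y|}.
$$

Take a channel on $\{0,1,2,3\}$ whose columns have supports $\{0,1\}$, $\{0,2\}$, $\{0,3\}$ and $\{1,2,3\}$. Every pair of inputs shares a column. Hence the ratio is at most $3/2$ for priors on at most three inputs, and it is $4/3$ for full-support priors. Repeating row $0$ gives five rows, with three in the support of each column, and raises the ratio to $5/3$.

## VI. Conclusion

Generalized maximal leakage can exceed the capacity of the same gain function, so [1, Thm. 3] needs correction. Its qualitative message survives: the auxiliary variable $U$ can be absorbed into the gain by an exchange of sums, or into a row selection by Jensen's inequality. The original equality holds for inherited gains, after maximizing over gains, and for $\alpha$-leakage of every positive order.

## References

[1] M. A. Zarrabian and P. Sadeghi, "An extension of the adversarial threat model in quantitative information flow," arXiv:2409.04108, 2024.

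[2] G. Smith, "On the foundations of quantitative information flow," in *Proc. FoSSaCS*, 2009.

[3] M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, and G. Smith, "Measuring information leakage using generalized gain functions," in *Proc. IEEE CSF*, 2012.

[4] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, pp. 1625–1657, 2020.

[5] J. Liao, O. Kosut, L. Sankar, and F. P. Calmon, "Tunable measures for information leakage and applications to privacy-utility tradeoffs," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, pp. 8043–8066, 2019.

[6] A. Gilani, G. R. Kurri, O. Kosut, and L. Sankar, "An alphabet of leakage measures," arXiv:2211.15453, 2022.

[7] M. S. Alvim, K. Chatzikokolakis, A. McIver, C. Morgan, C. Palamidessi, and G. Smith, "Additive and multiplicative notions of leakage, and their capacities," in *Proc. IEEE CSF*, 2014, pp. 308–322.

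[8] N. E. Bordenabe and G. Smith, "Correlated secrets in quantitative information flow," in *Proc. IEEE CSF*, 2016.

[9] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," *IEEE Trans. Inf. Theory*, vol. 69, no. 12, pp. 8054–8080, 2023.

[10] M. S. Alvim, K. Chatzikokolakis, Y. Kawamoto, and C. Palamidessi, "Information leakage games," arXiv:1705.05030, 2017.

[11] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[12] A. Kamatsuka and T. Yoshida, "A generalized leakage interpretation of alpha-mutual information," arXiv:2601.09406, 2026.

[13] A. Kamatsuka and T. Yoshida, "Kolmogorov–Nagumo mean frameworks for conditional entropy," arXiv:2605.07624, 2026.

[14] N. Ding, M. A. Zarrabian, and P. Sadeghi, "A cross entropy interpretation of Rényi entropy for $\alpha$-leakage," arXiv:2401.15202, 2024.
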